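\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{A Short Convergence Proof for the Subharmonic Iteration\\
in a Spline Method for the Monge-Amp\`ere Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
We study the convergence theorems of Lai and Lee for their subharmonic iteration, using the mean value
theorem and Green's formula. We prove their $H^2$ estimate in full, and on every polygon we remove the
extra condition under which they deduce convergence. Their pointwise theorem has two assertions.
The first follows from a one-line identity. The second is false as printed, as an example with cubic
polynomials shows. In its place we prove, under the same assumptions, that the residuals decay uniformly
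and geometrically within each stage of the algorithm.

\bigskip
\leftline{{\bf Keywords and phrases:} Monge-Amp\`ere equation, Subharmonic Iteration, Splines}
\leftline{{\bf Mathematics Subject Classification:} 35J96, 65N12, 65N35}

\section{Introduction}
Suppose that a density $f$ on $\Omega\subset\mathbb{R}^2$ is to be moved onto a density $g$ at the least
quadratic cost. By Brenier's theorem (cf. \cite{V03}), the optimal map is the gradient of a convex
function $u$ which solves, in a suitable sense,
\begin{equation}\label{MAE}
\det D^2u=f/g(\nabla u)\quad\hbox{in }\Omega .
\end{equation}
Lai and Lee \cite{LL} solve (\ref{MAE}) with bivariate splines, and their convergence theory concerns
the Dirichlet condition $u=h$ on $\partial\Omega$. Their algorithm runs in stages. Stage $j$ freezes the
right-hand side at a function $F_j$ and computes iterates $u_{j,1},\dots,u_{j,n_j}$ from Poisson
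equations. We write
$$R_{j,k}=F_j-\det D^2u_{j,k}$$
for the residuals. Under Assumptions 1--3, recalled in \S2, the following statements are made in \cite{LL}.
\begin{itemize}
\item[(P1)] (Theorem 3, first part.) The partial sums $\sum_{k=1}^mR_{j,k}$ are nonnegative.
\item[(P2)] (Theorem 3, second part.) At every point, $\sum_{k=1}^{n_j}R_{j,k}\to0$ as $j\to\infty$.
\item[(H)] (Theorem 5.) If $g\equiv1$, there is $\rho<1$ such that the iterates $u_k$ of one stage satisfy
\begin{equation}\label{LLest}
\|u-u_{k+1}\|_{H^2}\le(\rho\sqrt2/A)^k\,\|u-u_1\|_{H^2},
\end{equation}
and hence converge to $u$ provided $\rho\sqrt2/A<1$.
\end{itemize}
Here $\|\cdot\|$ is the $L^2(\Omega)$ norm,
$\|w\|_{H^2}=\|w\|+\|\nabla w\|+\|w_{xx}\|+2\|w_{xy}\|+\|w_{yy}\|$ as in \cite{LL},
and $A>0$ is a constant such that
\begin{equation}\label{A}
A\|w\|_{H^2}\le\|\Delta w\|,\qquad\forall w\in H^2(\Omega)\cap H^1_0(\Omega).
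\end{equation}

Iterations of this kind were introduced in \cite{BFO10}, and the variant used in \cite{LL} appears in
\cite{A10}. In \cite{LL3}, a telescoping sum gave nonnegativity and convergence on average of the
residuals in the 3D setting. In \cite[Theorem 4.1]{CLYY}, the researchers treated the iteration of
\cite{BFO10} on $C^{2,\alpha}$ domains, with zero boundary data and initial values in a suitable ball of
$C^{2,\alpha}$. Local convergence theorems for other Poisson based or splitting methods can be found in
\cite{ZZ26} and \cite{PS26}.

The closest earlier argument is the proof of (H) in \cite{LL}. It already writes the iteration through
the trace-free part of the Hessian and finds a pointwise factor below $1$. It then passes through the
$H^2$ norm at every step and loses $\sqrt2/A>1$ each time. We avoid this loss by using the
Miranda--Talenti identity (cf. \cite[\S4.3.1]{G85}). Combining that identity with a pointwise bound is
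the classical method of Cordes, Talenti and Campanato (cf. \cite{MPS00}). It was used for
Hamilton--Jacobi--Bellman equations in \cite{SS14} and for a regularized Monge-Amp\`ere equation in \cite{GT21}.

In \S2 we prove (P1) and (H), and we show that on a polygon the iterates in (H) converge with no
condition on $\rho$ or $A$. The argument needs no regularity theory and no lemma from \cite{LL}.
We do not prove (P2), because \emph{it is false}: counterexamples are given in \S3.
Theorem~\ref{pointwise} evaluates the sum in (P2) exactly, and shows that it does tend to zero once a
growing number of initial terms is dropped.

\section{Convergence of the Subharmonic Iteration}
A polygon is a bounded Lipschitz domain whose boundary consists of finitely many segments. It may be
nonconvex and may have holes. Given a triangulation $\triangle$ of it, $S^r_D(\triangle)$ is the space of
$C^r$ piecewise polynomials of degree at most $D$, where $r\ge2$. For a function $w$ put
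\begin{equation}\label{Z}
Zw=(w_{xx}-w_{yy},\,2w_{xy}),\qquad\hbox{so that}\qquad|Zw|^2=(\Delta w)^2-4\det D^2w .
\end{equation}
The one integral identity we need is classical.

\begin{lemma}[cf. \cite{G85}]\label{MT}
If $\Omega$ is a polygon and $w\in H^2(\Omega)\cap H_0^1(\Omega)$, then
$\int_\Omega\det D^2w=0$. Equivalently, $\|Zw\|=\|\Delta w\|$.
\end{lemma}
\begin{proof}
Let $w$ be a spline. On each triangle $T$, Green's formula gives
$$2\int_T\det D^2w=\oint_{\partial T}(w_x\,dw_y-w_y\,dw_x).$$
The interior edges cancel in the sum over $T$, since $\nabla w$ is continuous. Along a boundary edge,
$\nabla w$ is a multiple of the constant normal vector, so $w_x\,dw_y-w_y\,dw_x=0$ there.
The case of a general $w$, which Theorem~\ref{pointwise} does not need, is proved in the Appendix.
\end{proof}

\noindent{\bf Algorithm 1} (\cite{LL}). Choose $u^0$. For $j=0,1,\dots$, set $F_j=f/g(\nabla u^j)$ and
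find $u_{j,1},\dots,u_{j,n_j}$, all equal to $h$ on $\partial\Omega$, from
\begin{align}
\Delta u_{j,1}&=2\sqrt{F_j},\label{restart}\\
\Delta u_{j,k+1}&=\sqrt{(\Delta u_{j,k})^2+4\big(F_j-\max\{0,\det D^2u_{j,k}\}\big)}.\label{step}
\end{align}
Then put $u^{j+1}=u_{j,n_j}$.

\medskip
The length $n_j\ge2$ may be set by any stopping rule, and we also allow a stage that never stops.
As in the proofs in \cite{LL}, the iterates lie in $H^2(\Omega)$, they satisfy
(\ref{restart})--(\ref{step}) exactly, and the following hold.

\medskip
\noindent{\bf Assumption 1.} $f\ge f_0>0$ and $0<g_0\le g\le g_{\max}$. Thus $F_j\ge c:=f_0/g_{\max}$.

\noindent{\bf Assumption 2.} $\det D^2u_{j,k}>0$ for all $j,k$.

\noindent{\bf Assumption 3.} $\Delta u_{j,k}\le M$ for all $j,k$.

\medskip
Fix a stage and drop the index $j$. At each point of $\Omega$ define
$$\Phi(z)=\sqrt{|z|^2+4F}\quad(z\in\mathbb{R}^2),\qquad z_0=0,\qquad z_k=Zu_k .$$
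By (\ref{Z}) and Assumption 2, the two equations (\ref{restart}) and (\ref{step}) become the single equation
\begin{equation}\label{rec}
\Delta u_k=\Phi(z_{k-1}),\qquad k\ge1 .
\end{equation}
Substituting (\ref{rec}) into (\ref{Z}) gives
\begin{equation}\label{res}
4R_k=|z_k|^2-|z_{k-1}|^2 .
\end{equation}
By (\ref{Z}) and Assumptions 2 and 3, we have $|z_k|\le\Delta u_k\le M$. Since
$|\nabla\Phi(z)|=|z|/\sqrt{|z|^2+4F}<1$, the mean value theorem shows that
$|\Phi(z)-\Phi(\zeta)|<|z-\zeta|$ whenever $z\ne\zeta$, and that
\begin{equation}\label{lip}
|\Phi(z)-\Phi(\zeta)|\le\theta|z-\zeta|\quad\hbox{if }|z|,|\zeta|\le M,
\qquad\theta:=\frac{M}{\sqrt{M^2+4c}}<1 .
\end{equation}
On a polygon, Lemma~\ref{MT} applies to $u_{k+1}-u_k$. Therefore
\begin{equation}\label{key}
\|z_{k+1}-z_k\|=\|\Delta(u_{k+1}-u_k)\|=\|\Phi(z_k)-\Phi(z_{k-1})\|\le\theta\|z_k-z_{k-1}\| .
\end{equation}
Both theorems follow quickly from these formulas.

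\begin{theorem}\label{pointwise}
Let the iterates of Algorithm 1 belong to a fixed space $S^r_D(\triangle)$, and let $1\le m\le n_j$.
Under Assumptions 1 and 2,
\begin{equation}\label{sum}
\sum_{k=1}^mR_{j,k}=\frac14|Zu_{j,m}|^2\ge0 .
\end{equation}
If Assumption 3 also holds, there is a constant $C$, depending only on $\triangle,D,M,c$, such that
\begin{equation}\label{tail}
\sum_{k=m}^{n_j}|R_{j,k}({\bf x})|\le C\theta^{m-1},\qquad\forall{\bf x}\in\Omega .
\end{equation}
In particular, if $m_j\le n_j$ and $m_j\to\infty$, then $\sum_{k=m_j}^{n_j}R_{j,k}\to0$ uniformly on $\Omega$.
\end{theorem}
\begin{proof}
Summing (\ref{res}) gives (\ref{sum}). By (\ref{key}),
$\|z_k-z_{k-1}\|\le\theta^{k-1}\|z_1\|\le\theta^{k-1}M|\Omega|^{1/2}$.
The fields $z_k-z_{k-1}$ lie in a finite dimensional space of piecewise polynomials, on which
$\sup|\cdot|\le C_1\|\cdot\|$ with $C_1=C_1(\triangle,D)$. Hence (\ref{res}) yields
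$$|R_k|\le\frac M2|z_k-z_{k-1}|\le\frac12C_1M^2|\Omega|^{1/2}\,\theta^{k-1},$$
and (\ref{tail}) follows by summing a geometric series.
\end{proof}

This proves (P1). That statement even survives without Assumption 2: telescoping (\ref{step}) gives
$4\sum_{k\le m}R_k\ge(\Delta u_m)^2-4\max\{0,\det D^2u_m\}\ge0$.
Note also that if $g$ is constant and the restarts (\ref{restart}) are omitted after the first one,
the whole computation is a single stage. Then (\ref{tail}) proves (P2) for this modified algorithm.

We turn to (H). For $g\equiv1$, an \emph{exact solution} is a function $u\in H^2(\Omega)$ with
$\det D^2u=f$, $\Delta u\ge0$ and $u=h$ on $\partial\Omega$. Every convex $H^2$ solution qualifies.
By (\ref{Z}), the first two conditions together are equivalent to $\Delta u=\Phi(Zu)$.

\begin{theorem}\label{H2}
Let $g\equiv1$, and let $u_1,u_2,\dots\in H^2(\Omega)$ be the iterates of a stage that is never stopped.
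Suppose that Assumptions 1--3 hold.
\begin{itemize}
\item[(i)] On any domain where (\ref{A}) holds, every exact solution $u$ satisfies (\ref{LLest}) with
$\rho=1/\sqrt2$. If $\Delta u\le M$, one may take $\rho=\theta/\sqrt2$.
\item[(ii)] On a polygon of diameter $d$, (\ref{A}) holds with $A=1/(d^2+d+2)$, and there is
precisely one exact solution $u$. For any $A$ satisfying (\ref{A}),
\begin{equation}\label{better}
\|u-u_{k+1}\|_{H^2}\le\frac{\theta^k}{A}\,\|u-u_1\|_{H^2}.
\end{equation}
In particular, $u_k\to u$ in $H^2(\Omega)$ with no further condition.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $e_k=u-u_k$. Then $\Delta e_{k+1}=\Phi(Zu)-\Phi(Zu_k)$, so
\begin{equation}\label{err}
\|\Delta e_{k+1}\|\le\kappa\|Ze_k\| .
\end{equation}
Here $\kappa=1$ always works, and by (\ref{lip}) so does $\kappa=\theta$ when $\Delta u\le M$,
since $|Zu|\le\Delta u$. As $\|Ze_k\|\le\|e_k\|_{H^2}$, we get
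$A\|e_{k+1}\|_{H^2}\le\kappa\|e_k\|_{H^2}$. This gives (\ref{LLest}) with $\rho=\kappa/\sqrt2$.

(ii) The value of $A$ is checked in the Appendix. By (\ref{key}) and (\ref{A}), the sequence $u_k$ is
Cauchy in $H^2(\Omega)$. Its limit $u$ has boundary values $h$, and (\ref{rec}) gives
$\Delta u=\Phi(Zu)$. So $u$ is an exact solution, and $\Delta u\le M$.

If $v$ is another one and $w=u-v$, then $|\Delta w|=|\Phi(Zu)-\Phi(Zv)|\le|Zw|$, strictly wherever
$Zw\neq0$. Lemma~\ref{MT} forces $Zw=0$ a.e., so $\Delta w=0$ and $w=0$.

Finally, (\ref{err}) and Lemma~\ref{MT} give $\|\Delta e_{k+1}\|\le\theta\|\Delta e_k\|$. Thus
$$A\|e_{k+1}\|_{H^2}\le\|\Delta e_{k+1}\|\le\theta^k\|\Delta e_1\|\le\theta^k\|e_1\|_{H^2}.$$
\end{proof}

Part (i) is (H), whose convergence clause is immediate from (\ref{LLest}). Its proof applies equally to a
stage of finite length. When $D^2u$ is bounded, which the proof in \cite{LL} uses, the condition
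$\Delta u\le M$ is met by enlarging $M$. Part (ii) is stronger than (i) on polygons, because $A\le1$ and
the factor $1/A$ now occurs only once.

Let us comment on the scope of these results. As in \cite{LL}, the residuals refer to the frozen
function $F_j$, and we do not claim that $u^j$ converges when $g$ is not constant. Also, the exact
solvability of (\ref{restart})--(\ref{step}) by splines is an idealization made in \cite{LL}, and we do not
analyze the error of the collocation solver. The contraction itself does not depend on this idealization.
Suppose that $h$ is the trace of a spline, and that $u_k$ minimizes $\|\Delta s-\Phi(z_{k-1})\|$ over all
splines $s$ with that trace. Orthogonal projection onto an affine subspace does not increase distances,
so the second equality in (\ref{key}) merely becomes ``$\le$''. These least squares iterates therefore
converge geometrically whenever $|z_k|\le M$ for all $k$.

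\section{Computational Results}
The two examples below are computed exactly and show that (P2) fails. In both of them
$$f\equiv4,\qquad g\equiv1,\qquad q=(7x^2+y^2)/4,\qquad h=q|_{\partial\Omega}.$$
Since $g$ is constant, every stage repeats the same computation. We have $\Delta q=4=2\sqrt f$, so
$u_{j,1}=q$. Moreover $Zq=(3,0)$ and $\det D^2q=7/4>0$, so $\Delta u_{j,2}=\sqrt{9+16}=5$. Hence
$u_{j,2}=q+b$, where $\Delta b=1$ in $\Omega$ and $b=0$ on $\partial\Omega$.

\begin{example}\rm
Let $\Omega$ be the equilateral triangle with vertices $(-2,0)$ and $(1,\pm\sqrt3)$, and let $n_j=2$ for
all $j$. Then $b$ is the classical cubic torsion function
$$b=\frac{(x-1)\big((x+2)^2-3y^2\big)}{12}=\frac{x^3-3xy^2+3x^2+3y^2-4}{12}.$$
All iterates are polynomials of degree at most $3$, so they belong to $S^r_D(\triangle)$ for every
$\triangle$, every $r$ and every $D\ge3$. We have $Zu_{j,2}=(x+3,-y)$ and $1\le(x+3)^2+y^2\le19$ on
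$\Omega$. By (\ref{Z}), $\det D^2u_{j,2}\ge(25-19)/4>0$. So Assumptions 1--3 hold with $M=5$. Nevertheless,
$$R_{j,1}+R_{j,2}=\frac{(x+3)^2+y^2}{4}\ge\frac14$$
for every $j$. Thus (P2) fails at every point of $\Omega$.
\end{example}

\begin{example}\rm
Longer stages do not help. Let $\Omega$ be the unit disk, divided into curved triangles, so that
$b=(x^2+y^2-1)/4$. Then $u_{j,2}=2x^2+y^2/2-1/4$ is the exact solution, and all later iterates of the
stage equal it. Assumptions 1--3 hold again, and $\sum_{k=1}^{n_j}R_{j,k}=9/4$ for any lengths $n_j\ge2$.
\end{example}

Formula (\ref{sum}) explains both examples. The sum in (P2) equals $(\lambda_1-\lambda_2)^2/4$, where
$\lambda_1,\lambda_2$ are the eigenvalues of $D^2u_{j,n_j}$. It measures the anisotropy of the last
iterate, and so it need not be small even when that iterate is exact. The proof of (P2) in \cite{LL}
telescopes $(\Delta u_{j,k})^2$ across consecutive stages. This is not valid, because
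(\ref{restart}) resets the Laplacian at the start of each stage.

\section{Appendix}
We prove Lemma~\ref{MT} for an arbitrary $w\in H^2(\Omega)\cap H^1_0(\Omega)$, and then verify (\ref{A})
on a polygon.

Put $J(s,t)=s_xt_y-s_yt_x$. If $s\in H^1_0(\Omega)$ and $t\in H^1(\Omega)$, then $\int_\Omega J(s,t)=0$.
This follows by integration by parts for $s\in C_c^\infty(\Omega)$, and by density in general. We also use
the standard fact that the gradients of two $H^1$ functions agree a.e. on the set where the functions agree.

Let $p=\nabla w$. On each side of $\Omega$ the tangential derivative of $w$ vanishes. So the trace of $p$
takes its values in the union $L$ of the finitely many lines through $0$ that are normal to the sides.
The complement of $L$ is a finite union of sectors $K=\{\ell_1>0,\ \ell_2>0\}$, where $\ell_1,\ell_2$ are
independent linear forms. For one such sector set
$$\alpha=\ell_1(p),\qquad\beta=\ell_2(p),\qquad s=\max\{0,\min\{\alpha,\beta\}\}.$$
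The trace of $p$ avoids $K$, so $s\in H^1_0(\Omega)$. On $\{p\in K\}$ we have $s=\alpha$ or $s=\beta$, and
in either case $J(s,\beta-\alpha)=J(\alpha,\beta)$ a.e. Elsewhere $s=0$. Therefore
$$0=\int_\Omega J(s,\beta-\alpha)=\int_{\{p\in K\}}J(\alpha,\beta)
=\det(\ell_1,\ell_2)\int_{\{p\in K\}}\det D^2w .$$
On the set where $p$ lies in a line $\{\ell=0\}$, we have $\nabla\ell(p)=0$ and hence $\det D^2w=0$ a.e.
Summing over the sectors gives $\int_\Omega\det D^2w=0$.

It follows that $\|w_{xx}\|^2+2\|w_{xy}\|^2+\|w_{yy}\|^2=\|\Delta w\|^2$, so
$\|w_{xx}\|+2\|w_{xy}\|+\|w_{yy}\|\le2\|\Delta w\|$. Poincar\'e's inequality $\|w\|\le d\|\nabla w\|$ and the
identity $\|\nabla w\|^2=-\int_\Omega w\Delta w$ give $\|\nabla w\|\le d\|\Delta w\|$ and
$\|w\|\le d^2\|\Delta w\|$. Adding these bounds proves (\ref{A}) with $A=1/(d^2+d+2)$.

\end{document}
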